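# A Finite-Dimensional State for Temporal Logic Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness score of a temporal logic formula depends on the whole trajectory, so its value function is naturally defined on histories. We show that, for every LTL formula with arbitrary real-valued predicates, the score of an infinite discrete-time trajectory is an exact min–max combination of the upper and lower limits of finitely many signals. A deterministic recurrence computes these signals online using only min and max. It is independent of the dynamics and 1-Lipschitz uniformly in time. For $n\ge1$ unbounded operators, $k$ literals and look-ahead $H$, its dimension is $O(n2^n+kH)$. In the worst case this is optimal among continuous augmentations up to a factor $O(n)$. For untimed formulas without Next, the representation extends to continuous signals in continuous time. In finite Markov decision processes, a stationary randomized policy on the augmented state is optimal after every history. We also show that a finite automaton with a single reward can need exponentially many states in the number of predicate values, and that the min–max representation fails for an $\omega$-regular objective outside LTL.

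## I. Introduction and Related Work

Dynamic programming needs a state: a quantity, updated online, in terms of which the objective can be expressed. For sums of rewards, the physical state suffices. For the robustness score [5], [6] of a formula in Linear Temporal Logic (LTL) or Signal Temporal Logic (STL), it does not.

Hamilton–Jacobi reachability has approached this problem one class of tasks at a time. Running extrema give an exact augmentation for two dual-objective tasks [2], and the values of a larger class decompose into simpler values [3]. So, Sharpless, Herbert and Fan [1] point out that the augmentation is hard to extend to richer formulas, above all to Globally-Until. They therefore work with entire histories. For a fragment of LTL with finite-valued predicates, they construct optimal policies and a safety filter. In continuous time, exact decompositions are known for finite-horizon games under a monotonicity condition [4]. In reinforcement learning, bounded formulas are handled by storing a window of states [7], and a recent construction for general STL uses memory lists that can grow without bound [8]. This leaves a basic question: *does every formula have an exact finite-dimensional augmentation?*

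Summarizing a finite prefix is the easier half of the question. Deshmukh et al. [9] do so in constant memory for a list of unbounded formulas, and weighted automata give a general method on finite traces [10]. Such summaries need not reveal the score of an infinite trajectory. For example, the score of $\mathsf G(\mathsf Fr_1\wedge\mathsf Fr_2)$ truncated at time $T$ is $\min\{r_1(x_T),r_2(x_T)\}$, which is always negative on a successful patrol between disjoint targets.

For Boolean satisfaction, the other half is supplied by determinization [11], [12] and by temporal normal forms [13]–[15]. Quantitative automata over finite sets of weights are also well studied [16], [17]. The direct way to apply determinization to robustness is to run one automaton for each threshold. This takes exponentially many states in the number of predicate values, and infinitely many automata for real-valued predicates. The copies would merge into one min–max recurrence if the automaton were monotone in its state and input. The standard constructions do not provide this, and we show that for general $\omega$-regular properties no construction can.

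For LTL, we obtain a monotone construction by removing one Until at a time. The case split on the unknown future is in the spirit of Gabbay's separation [18]. The passage between strong and weak Until follows the rewriting rules of Esparza, Rubio and Sickert [14]. Their normal form still refers to the future, whereas ours is computed from the past alone.

**We prove the following results.**

1. Every LTL formula has an exact min–max monitor whose dimension depends only on the formula (Thm. 2). For untimed formulas without Next, it extends to continuous signals in continuous time (Thm. 3).
2. The value and Q functions over histories are functions of the augmented state (Cor. 2). In finite Markov decision processes (MDPs), stationary randomized policies on that state are optimal after every history (Thm. 4).
3. The dimension is nearly optimal in the worst case (Thm. 5). Using a single reward can make a finite automaton exponentially large (Thm. 6), and monitors need not exist beyond LTL (Thm. 7).

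## II. Preliminaries

### A. Problem Setting and Notation

Let $\bar{\mathbb R}=[-\infty,\infty]$, $\bot=-\infty$ and $\top=\infty$. We write $\wedge$ and $\vee$ for min and max, applied coordinatewise to vectors. Formulas are given by

$$\psi::=\top\mid\bot\mid p\mid\neg p\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\psi\,\mathsf W\,\psi .$$

Here $p:\mathcal X\to\mathbb R$ is an arbitrary predicate on the state space, and $\neg p=-p$. As usual, $\mathsf Fr=\top\,\mathsf U\,r$ and $\mathsf Gq=q\,\mathsf W\,\bot$.

Let $k$ be the number of literals ($p$ or $\neg p$) in $\psi$. A trajectory $x_{0:\infty}$ gives an *input* $u$, where $u_t\in\bar{\mathbb R}^k$ lists the literal values at $x_t$. We allow arbitrary inputs in $(\bar{\mathbb R}^k)^{\mathbb N}$. The score $\psi_t$ at time $t$ is defined by $(\mathsf Xq)_t=q_{t+1}$ and

$$(q\,\mathsf U\,r)_t=\sup_{j\ge t}\Big(r_j\wedge\inf_{t\le i<j}q_i\Big),\qquad (q\,\mathsf W\,r)_t=(q\,\mathsf U\,r)_t\vee\inf_{i\ge t}q_i. \tag{1}$$

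The robustness score is $\rho_{[\psi]}(u)=\psi_0$.

Every LTL formula can be put in this form without changing its score, by pushing negations inward. Let $n$ be the number of distinct subformulas whose outermost operator is $\mathsf U$ or $\mathsf W$, and let $H$ be the nesting depth of $\mathsf X$. The bounded operators of discrete-time STL are abbreviations: $\mathsf U_{[i,j]}$ adds at most $j$ to $H$ and nothing to $n$.

### B. Min–Max Monitors

A *polynomial* is a function built from variables, $\bot$ and $\top$ by finitely many uses of $\wedge$ and $\vee$.

**Definition 1.** A *monitor* with $D$ registers and $m$ outputs is a recurrence

$$z_{t+1}=\delta(z_t,u_t),\qquad y_t=\eta(z_t,u_t),\qquad z_0\in\{\bot,\top\}^D,$$

together with a readout $\Phi$. The coordinates of $\delta$ and $\eta$, and $\Phi$ itself, are polynomials. Each output $y^i$ is designated *upper* or *lower*, and $L^i$ is $\limsup_t y^i_t$ or $\liminf_t y^i_t$ accordingly. The value of the monitor is

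$$M(u)=\Phi(L^1,\dots,L^m).$$

The monitor is *stutter-free* if $u_{t+1}=u_t$ always implies $z_{t+2}=z_{t+1}$ and $y_{t+1}=y_t$.

Say that $\alpha,\beta\in\bar{\mathbb R}$ are *within $\epsilon$* if $\alpha\le\beta+\epsilon$ and $\beta\le\alpha+\epsilon$. Suprema and infima preserve this relation. Hence, if two runs have initial registers and inputs within $\epsilon$, their registers, outputs and values remain within $\epsilon$ for all time. This is what we mean by 1-Lipschitz.

An input is *Boolean* if all its entries are $\bot$ or $\top$, which we read as false and true. The next lemma is the usual threshold argument. It lets us check identities on Boolean inputs only.

**Lemma 1.** *Let $E$ and $E'$ be built from the entries of $u$ and the constants $\bot,\top$ by countable suprema and infima. If they agree on Boolean inputs, they agree on all inputs.*

*Proof.* Suppose first that $u$ takes finitely many values. Every subexpression then takes one of these values or $\bot,\top$, so all nonempty suprema and infima are attained. For $\lambda>\bot$, let $\theta_\lambda(\alpha)$ be $\top$ if $\alpha\ge\lambda$ and $\bot$ otherwise. Then

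$$\theta_\lambda(E(u))=E(\theta_\lambda u)=E'(\theta_\lambda u)=\theta_\lambda(E'(u))$$

for every such $\lambda$, so $E(u)=E'(u)$. For general $u$, identify $\bar{\mathbb R}$ with $[-1,1]$ by an increasing bijection. Both expressions are 1-Lipschitz in the supremum norm, and finite-valued inputs are dense. ∎

Lemma 1 applies to scores, registers, outputs and monitor values. In particular, replacing $q$ by $q\vee r$ changes neither $q\,\mathsf U\,r$ nor $q\,\mathsf W\,r$. Either of these formulas, written $\chi$, satisfies

$$\chi_t=r_t\vee(q_t\wedge\chi_{t+1}). \tag{2}$$

## III. Constructing a Monitor for Until

Let $M$ be a monitor with input $(u,c)$, where $c$ is a scalar. Let $q$ and $r$ be polynomials in the current value of $u$, with $r\le q$, and let $\chi$ be $q\,\mathsf U\,r$ or $q\,\mathsf W\,r$. Our goal is to compute $M(u,\chi)$ from $u$ alone, although $\chi$ depends on the future.

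A natural attempt is to run $M$ under both guesses for the next value of $\chi$. The resulting outputs do not carry enough information.

**Counterexample 1.** Let $M$ compute $\limsup(p\wedge c)$, and let $\chi=q\,\mathsf U\,r$. By (2), the two guesses give the outputs $p\wedge r$ and $p\wedge q$. Writing a Boolean letter as its set of true entries, consider

$$\big(\{p,q\}\,\{q\}\,\{q,r\}\big)^\omega\qquad\text{and}\qquad\big(\{p,q\}\,\emptyset\,\{q,r\}\big)^\omega .$$

Both guessed output sequences are the same on these two inputs. Yet $M(u,\chi)$ is $\top$ on the first and $\bot$ on the second.

We must also record whether a guess is later confirmed. One additional register per output does this.

### A. Running Both Guesses

**Definition 2.** Put $c^\bot_t=r_t$ and $c^\top_t=q_t$. For $v\in\{\bot,\top\}$, let $z^v_0=z_0$ and

$$\zeta^v_t=z^\bot_t\vee(c^v_t\wedge z^\top_t),\qquad z^v_{t+1}=\delta(\zeta^v_t,u_t,c^v_t),\qquad y^v_t=\eta(\zeta^v_t,u_t,c^v_t).$$

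For each upper output $y$ of $M$, add a register $\sigma$ and a signal $\hat y$:

$$\sigma_0=\bot,\qquad\sigma_{t+1}=q_t\wedge(y^\top_t\vee\sigma_t),\qquad\hat y_t=y^\bot_t\vee(r_t\wedge\sigma_{t+1}). \tag{3}$$

For each lower output $y$, add instead

$$\sigma_0=\top,\qquad\sigma_{t+1}=r_t\vee(y^\bot_t\wedge\sigma_t),\qquad\hat y_t=y^\top_t\wedge(q_t\vee\sigma_{t+1}). \tag{4}$$

**Lemma 2.** *Let $u$ be Boolean.*

*(i) Fix $t$ and $v$. Set $c_t=v$, and $c_i=r_i\vee(q_i\wedge c_{i+1})$ for $i<t$. After reading $(u_i,c_i)_{i<t}$, the monitor $M$ is in state $z^v_t$. If $t\ge1$, its last output is $y^v_{t-1}$.*

*(ii) Each output $y$ of $M$ on $(u,\chi)$ satisfies $y^\bot\le y^\top$ and*

$$y_t=y^\bot_t\vee(\chi_t\wedge y^\top_t)=y^\top_t\wedge(\chi_t\vee y^\bot_t). \tag{5}$$

*Proof.* We prove (i) by induction on $t$. The case $t=0$ is immediate. Assume the claim at $t$. Monotonicity gives $z^\bot_t\le z^\top_t$. If $c_{t+1}=v$, then $c_t=c^v_t$ because $r\le q$. The state of $M$ at time $t$ is therefore $z^{c_t}_t=\zeta^v_t$, and one more step gives the claim at $t+1$.

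By (i) and monotonicity, $y^\bot\le y^\top$. By (i) and (2), $y_t=y_t^{\chi_{t+1}}$. If $q_t=r_t$, then $y^\bot_t=y^\top_t$. Otherwise $q_t=\top$ and $r_t=\bot$, so $\chi_t=\chi_{t+1}$. In both cases $y_t=y_t^{\chi_t}$, which is (5). ∎

### B. Recovering the Limits

**Lemma 3.** *Let $u$ be any input and $y$ an output of $M$ on $(u,\chi)$. If $y$ is upper, then*

$$\limsup y=\begin{cases}\limsup y^\top\wedge\limsup\hat y,&\chi=q\,\mathsf U\,r,\\ \limsup y^\top\wedge(\limsup\hat y\vee\liminf q),&\chi=q\,\mathsf W\,r.\end{cases} \tag{6}$$

*If $y$ is lower, then*

$$\liminf y=\begin{cases}\liminf y^\bot\vee\liminf\hat y,&\chi=q\,\mathsf W\,r,\\ \liminf y^\bot\vee(\liminf\hat y\wedge\limsup r),&\chi=q\,\mathsf U\,r.\end{cases} \tag{7}$$

*Proof.* By Lemma 1, we may assume that $u$ is Boolean. Let $y$ be upper. Call $i\le t$ a *witness for $t$* if $y^\top_i$ holds and $q$ holds throughout $[i,t]$. By (3), $\sigma_{t+1}$ holds exactly when $t$ has a witness.

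*Strong Until.* Suppose $y$ holds infinitely often. Then so does $y^\top$. If $y_i$ holds, (5) leaves two cases. Either $y^\bot_i$ holds, and then so does $\hat y_i$, or $y^\top_i$ and $\chi_i$ both hold. In the second case some $t\ge i$ has $r_t$ true and $q$ true on $[i,t)$. Since $r\le q$, the time $i$ is a witness for $t$, so $\hat y_t$ holds. Thus $\hat y$ holds infinitely often.

Conversely, suppose $y^\top$ and $\hat y$ each hold infinitely often. If $y^\bot$ holds infinitely often, so does $y$. Otherwise, infinitely many $t$ have $r_t$ true and have a witness $i$. Each such witness satisfies $y^\top_i\wedge\chi_i$, and hence $y_i$. There are two cases.

- If $q$ fails infinitely often, these witnesses tend to infinity with $t$.
- If $q$ holds from some time on, so does $\chi$, because $r$ holds infinitely often. From that time on, $y=y^\top$.

In both cases $y$ holds infinitely often.

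*Weak Until.* If $q$ holds from some time on, so does $\chi$, and both sides of (6) equal $\limsup y^\top$. Otherwise $q\,\mathsf W\,r=q\,\mathsf U\,r$ at every time, and the previous case applies.

*Lower outputs.* The argument above used only (3), (5), $y^\bot\le y^\top$ and $r\le q$. On Boolean inputs with $r\le q$,

$$\neg(q\,\mathsf W\,r)=(\neg r)\,\mathsf U\,(\neg q),\qquad\neg(q\,\mathsf U\,r)=(\neg r)\,\mathsf W\,(\neg q).$$

Apply (6) with $(y,y^\bot,y^\top,q,r)$ replaced by $(\neg y,\neg y^\top,\neg y^\bot,\neg r,\neg q)$. The recurrence (3) becomes the negation of (4), and the conclusion becomes the negation of (7). ∎

The register $\sigma$ is not cleared when a guess is confirmed, since clearing it would require a negation. An old witness can therefore be counted infinitely often. This happens only if $q$ holds forever, and in that case the factor $\limsup y^\top$ in (6) gives the correct answer.

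**Theorem 1.** *If $M$ has $D$ registers and $m$ outputs, there is a monitor $M'$ with $2D+m$ registers and $2m+1$ outputs such that $M'(u)=M(u,\chi)$ for all $u$. If $M$ is stutter-free, so is $M'$.*

*Proof.* Use the registers of Definition 2. Replace each upper output $y$ by the upper outputs $y^\top,\hat y$, and each lower output by the lower outputs $y^\bot,\hat y$. Add the upper output $r$ if $\chi=q\,\mathsf U\,r$, and the lower output $q$ otherwise. Substituting (6) and (7) into $\Phi$ gives the new readout.

For each $t$, stutter-freeness is an identity between polynomials in $u_0,\dots,u_t$. It therefore suffices to take $u$ Boolean with $u_{t+1}=u_t$. In Lemma 2(i), the guess $c_{t+2}=v$ gives $c_{t+1}=c^v_t$. It also gives $c_t=c^v_t$, since $r_t\le c^v_t\le q_t$. Thus $M$ reads the word for the guess $c_{t+1}=v$ with its last letter repeated. Hence $z^v_{t+2}=z^v_{t+1}$ and $y^v_{t+1}=y^v_t$.

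For fixed $q,r,y$, the maps $\sigma\mapsto q\wedge(y\vee\sigma)$ and $\sigma\mapsto r\vee(y\wedge\sigma)$ are idempotent. So $\sigma_{t+2}=\sigma_{t+1}$ and $\hat y_{t+1}=\hat y_t$. ∎

## IV. Monitors for Next and Bounded Operators

Guessing the value of every Next would make the dimension exponential in the time bounds of an STL formula. A single delay line avoids this.

**Lemma 4.** *There is a formula $\psi'$ without $\mathsf X$, with at most $n$ distinct temporal subformulas, such that $\rho_{[\psi]}(u)=\rho_{[\psi']}(w)$ for $w_t=(u_t,\dots,u_{t+H})$.*

*Proof.* Let $h(\theta)$ be the $\mathsf X$-depth of $\theta$. For each $\mathsf U$- or $\mathsf W$-subformula $\chi$, put $\bar\chi=\mathsf X^{H-h(\chi)}\chi$. We claim that, for each subformula $\theta$ and $0\le j\le H-h(\theta)$, the score $(\mathsf X^j\theta)_t$ is a polynomial in $w_t$ and the values $\bar\chi_t$ with $\chi$ a subformula of $\theta$.

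We use structural induction. Literals, constants, $\wedge$, $\vee$ and $\mathsf X$ are immediate. Let $\theta=\chi$ have operands $q,r$. The case $j=H-h(\chi)$ is the definition of $\bar\chi$. Smaller $j$ follow by downward induction from (2), which gives

$$\mathsf X^j\chi=\mathsf X^jr\vee(\mathsf X^jq\wedge\mathsf X^{j+1}\chi).$$

Finally, with $j=H-h(\chi)$, the formula $\bar\chi$ equals $(\mathsf X^jq)\,\mathsf U\,(\mathsf X^jr)$ or $(\mathsf X^jq)\,\mathsf W\,(\mathsf X^jr)$. By the claim, its operands involve only $w$ and the $\bar\chi'$ for proper subformulas $\chi'$ of $\chi$. Taking $\theta=\psi$ and $j=0$ in the claim gives $\psi'$. ∎

**Lemma 5.** *A monitor reading $w$ can be converted into a monitor reading $u$, with the same value and number of outputs, using $(k+2)H$ additional registers.*

*Proof.* Assume $H\ge1$. Store $u_{t-H},\dots,u_{t-1}$ in $kH$ registers, initially $\bot$. Two shift registers of length $H$ produce a flag $g_t$, true exactly when $t\ge H$, and its complement $\bar g_t$. Set

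$$z_{t+1}=(\bar g_t\wedge z_0)\vee\big(g_t\wedge\delta(z_t,w_{t-H})\big),\qquad y_t=\eta(z_t,w_{t-H}).$$

From time $H$ on, these are the original outputs delayed by $H$ steps, so their limits are unchanged. ∎

## V. Monitors for Compositions

We can now prove the main result.

**Theorem 2 (Monitors for all of LTL).** *For every formula $\psi$, one can construct a monitor $M$ with*

$$D\le(n+1)2^n+1+(k+2)H\qquad\text{and}\qquad m\le2^{n+1}-1$$

*such that $M(u)=\rho_{[\psi]}(u)$ for every $u\in(\bar{\mathbb R}^k)^{\mathbb N}$. If $H=0$, then $M$ is stutter-free.*

*Proof.* By Lemmas 4 and 5, it suffices to treat $H=0$. List the temporal subformulas as $\chi_1,\dots,\chi_n$, each after its own temporal subformulas. Then $\psi_t$ is a polynomial $P_t$ in the values of $u,\chi_1,\dots,\chi_n$ at time $t$.

Treat all of these as inputs. Start with two registers, $o_0=\bot$ and $e_0=\top$, and one upper output:

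$$o_{t+1}=o_t\vee(e_t\wedge P_t),\qquad e_{t+1}=\bot,\qquad y_t=o_{t+1}.$$

With the identity as readout, this monitor is stutter-free and has value $P_0$.

The operands $q,r$ of $\chi_j$ are polynomials in $u,\chi_1,\dots,\chi_{j-1}$. After replacing $q$ by $q\vee r$, we can apply Theorem 1 to remove $\chi_n,\chi_{n-1},\dots,\chi_1$ in that order. The result reads only $u$ and computes $\psi_0$.

The sizes after $j$ removals satisfy $D_0=2$, $m_0=1$, $D_{j+1}=2D_j+m_j$ and $m_{j+1}=2m_j+1$. Hence $m_j=2^{j+1}-1$ and $D_j=(j+1)2^j+1$. ∎

A register only ever holds an input value, $\bot$ or $\top$. In the finite-valued setting of [1], we therefore obtain a deterministic automaton of polynomial size in the number of values.

**Corollary 1.** *If the literals take at most $K$ values in total, there is a deterministic automaton with at most $(K+2)^D$ states whose set of infinitely repeated transitions determines $\rho_{[\psi]}$.*

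### A. Extension to Continuous Time

Let $\psi$ contain neither Next nor time bounds, and let $u:[0,\infty)\to\mathbb R^k$ be continuous. Define the score by (1), with all times real.

Let $M$ be the stutter-free monitor of Theorem 2. For a partition $P=\{0=t_0<\dots<t_N=t\}$, let $(z^P,y^P)$ be its state and last output after reading $u(t_0),\dots,u(t_N)$.

**Theorem 3.** *For such $\psi$ and $u$, the pair $(z^P,y^P)$ converges to a limit $(z(t),y(t))$ as the mesh of $P$ tends to zero. Moreover:*

*(i) For $s<t$, the pair $(z(t),y(t))$ is a 1-Lipschitz function of $z(s)$ and $u|_{[s,t]}$.*

*(ii) $\rho_{[\psi]}(u)=\Phi(L^1,\dots,L^m)$, where $L^i$ is the designated upper or lower limit of $y^i(t)$ as $t\to\infty$.*

*Proof.* Let $\operatorname{osc}(P)$ be the largest oscillation of a coordinate of $u$ on a closed cell of $P$. Let $P'$ refine $P$. Replace each new sample by the preceding sample from $P$. This moves the input by at most $\operatorname{osc}(P)$, and by stutter-freeness the modified run ends with $(z^P,y^P)$. Hence $(z^{P'},y^{P'})$ is within $\operatorname{osc}(P)$ of $(z^P,y^P)$. Common refinements and uniform continuity on $[0,t]$ show that the limit exists and is within $\operatorname{osc}(P)$ of $(z^P,y^P)$.

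For (i), take partitions containing $s$. Replacing the state reached at $s$ by $z(s)$ changes the result by at most $\operatorname{osc}(P)$. Thus $(z(t),y(t))$ is the limit of the runs that start from $z(s)$ and read the samples in $(s,t]$. Each such run is 1-Lipschitz.

For (ii), fix $\epsilon>0$. Choose $0=t_0<t_1<\cdots$ tending to infinity, with oscillation at most $\epsilon$ on each closed cell. Let $\tilde u=u(t_j)$ on $[t_j,t_{j+1})$. The scores of $u$ and $\tilde u$ are within $\epsilon$.

On $\tilde u$, every subformula is constant on each half-open cell and equals its discrete score on the samples. This follows by structural induction, because in (1) the earliest admissible time in a cell is at least as good as any later time in that cell. By Theorem 2, $\rho_{[\psi]}(\tilde u)$ is the readout of the discrete outputs $y_j$.

For $t\in[t_j,t_{j+1})$, the value $y(t)$ is within $\epsilon$ of $y^P$ for $P=\{t_0,\dots,t_j,t\}$. Replacing the last sample by $u(t_j)$ shows that $y^P$ is within $\epsilon$ of $y_j$. So the two sides of (ii) are within $3\epsilon$, for every $\epsilon>0$. ∎

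## VI. Value Functions, Policies and Safety Filters

Consider a system $x_{t+1}=f(x_t,a_t)$. Following [1], let $\mathbf V(x_{0:t})$ be the supremum of $\rho_{[\psi]}$ over all continuations of the history $x_{0:t}$. Let $\mathbf Q(x_{0:t},a)$ be the same supremum with $a_t=a$. Write $z_t$ for the state of the monitor after reading $x_0,\dots,x_{t-1}$.

**Corollary 2.** *For every formula and all real-valued predicates, there are functions $V$ and $Q$, nondecreasing and 1-Lipschitz in $z$, such that*

$$\mathbf V(x_{0:t})=V(x_t,z_t),\qquad\mathbf Q(x_{0:t},a)=Q(x_t,z_t,a).$$

*Proof.* Upper and lower limits ignore the first $t$ outputs. The score therefore equals the value of the monitor started from $z_t$ on $x_{t:\infty}$. This value is nondecreasing and 1-Lipschitz in $z_t$, and the supremum over actions preserves both properties. ∎

The proof applies unchanged to worst-case values under disturbances. Corollary 2 also turns the filter of [1], which accepts an action when $\mathbf Q\ge0$, into a static map of $(x,z,a)$. As observed there, that filter alone does not force progress.

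Corollary 2 uses only that $z$ summarizes the prefix. The next result uses the full theorem: the score is determined by the long-run behavior of $(x,z)$.

**Theorem 4.** *Consider an MDP with finite state and action sets, any formula $\psi$, and any $g:\bar{\mathbb R}\to\mathbb R$. There is a stationary randomized policy $\pi(a\mid x,z)$ that, after every history, maximizes $\mathbb E[g(\rho_{[\psi]})]$ among all history-dependent randomized policies.*

*Proof.* By Corollary 1, the pairs $s=(x,z)$ form a finite MDP. By Theorem 2, the payoff is a function of the set of pairs visited infinitely often. We now use the standard end-component argument, as in [19].

An *end component* is a nonempty set of state-action pairs that is closed under transitions and strongly connected. Under any policy, the pairs used infinitely often almost surely form an end component. Every end component lies in a maximal one, and distinct maximal ones share no state [20, Ch. 10].

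In each maximal end component $E$, choose an end component $C_E$ whose state set has the largest payoff, and call this payoff $\gamma_E$. Collapse each $E$ to a single state. Its actions are the pairs that can leave $E$, together with a stopping action with terminal reward $\gamma_E$.

By maximality, the collapsed MDP has no nonterminal end component, so every policy stops almost surely. Such an MDP has an optimal deterministic stationary policy, and its value $J$ satisfies the Bellman equation [21]. Regard $J$ as a function of $s$ that is constant on each $E$.

Under any policy of the uncollapsed MDP, $J(s_t)$ is a bounded supermartingale. Almost surely it eventually equals $J(E)\ge\gamma_E$ for the component $E$ in which the run settles, and the payoff is at most $\gamma_E$. Hence $J$ bounds the expected payoff from above.

To attain $J$, follow the optimal collapsed policy outside the maximal end components. Inside $E$ there are two cases.

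- If it chooses the leaving pair $(s,a)$, play $a$ at $s$. At the other states of $E$, choose uniformly among their actions in $E$.
- If it stops, choose uniformly among the actions in $C_E$ at the states of $C_E$. At the other states of $E$, choose uniformly among their actions in $E$.

The run almost surely reaches $s$ in the first case. In the second it almost surely reaches $C_E$ and then visits exactly the states of $C_E$ infinitely often. The expected payoff is therefore $J$ from every augmented state, and hence after every history. ∎

For a finite deterministic system, take $g$ strictly increasing. The policy then attains $\mathbf V(x_{0:t})$ almost surely after every history, with no timer or switching rule.

## VII. Limits of the Representation

### A. The Dimension Is Nearly Optimal

A *continuous augmentation* of dimension $D$ is a recurrence with a fixed initial state and a continuous update on a subset of $\mathbb R^D$. We require only that two prefixes of equal length leading to the same state have equal scores under every common continuation. After identifying $\bar{\mathbb R}$ with $[-1,1]$, every monitor for $\psi$ is such an augmentation.

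**Theorem 5.** *For $n,\ell\ge1$ and $H\ge0$, every continuous augmentation for*

$$\mathsf F\Big[\Big(w\wedge\bigwedge_{i=1}^{n-1}(p_i\vee\mathsf Fr_i)\Big)\vee\bigvee_{j=1}^{\ell}(s_j\wedge\mathsf X^He_j)\Big]$$

*has dimension at least $2^{n-1}+\ell H$. For $\ell\ge n$, the bound of Theorem 2 is at most $2n+3$ times this number.*

*Proof.* All entries not specified below are $0$. Build a prefix with one step for each $S\subseteq\{1,\dots,n-1\}$, in which $w=\alpha_S$ and $p_i=2$ for $i\notin S$. Append $H$ steps, with $s_j=\beta_{j,h}$ in the $h$-th. Let the $\alpha_S\in(0,1)$ be strictly increasing under inclusion, and let $\beta_{j,h}\in(1,2)$. These parameters fill a nonempty open subset of $\mathbb R^{2^{n-1}+\ell H}$.

The continuation whose first step has $r_i=2$ for $i\in S$ gives the score $\max_{S'\subseteq S}\alpha_{S'}=\alpha_S$. The continuation whose $h$-th step has $e_j=2$ gives the score $\beta_{j,h}$. So the map from parameters to the state after the prefix is continuous and injective. Invariance of domain gives the lower bound.

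For $\ell\ge n$ we have $k+2=2n+2\ell+1\le5\ell$. Also $(n+1)2^n+1\le(2n+3)2^{n-1}$, which gives the last claim. ∎

### B. A Single Reward Is Exponentially More Expensive

The score of the Globally-Until formula $\mathsf G(\mathsf Fr_1\wedge\mathsf Fr_2)$ is $\limsup r_1\wedge\limsup r_2$. With two outputs, it needs no registers. Encoding it by one reward, or by the priorities of one parity automaton, is much more costly. The proof adapts the disjoint-component argument of [22].

**Theorem 6.** *Consider a deterministic finite automaton reading $(r_1,r_2)\in\{0,\dots,K\}^2$, with a real reward on each transition. If the score of $\mathsf G(\mathsf Fr_1\wedge\mathsf Fr_2)$ is a function of the upper limit of the rewards, the automaton has at least $2^K$ states.*

*Proof.* Let $A_j=(j,0)$, $B_j=(0,j)$ and $\Gamma_j=\{A_i,B_i:0\le i\le j\}$. We show by induction that a nonempty set $C$ of reachable states that is closed under $\Gamma_j$ has at least $2^j$ elements. The case $j=0$ is trivial.

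Let $C_A$ and $C_B$ be minimal nonempty subsets of $C$ closed under $\Gamma_{j-1}\cup\{A_j\}$ and $\Gamma_{j-1}\cup\{B_j\}$, respectively. By minimality, each is strongly connected under its alphabet.

Suppose they share a state. At that state there is a loop $v_A$ over the first alphabet containing $A_j$, and a loop $v_B$ over the second containing $B_j$. After a prefix reaching the state, $v_A^\omega$ and $v_B^\omega$ have scores below $j$, while $(v_Av_B)^\omega$ has score $j$. But the upper limit of the rewards on the last word equals that on one of the first two. This is a contradiction.

So $C_A$ and $C_B$ are disjoint, and by induction each has at least $2^{j-1}$ elements. ∎

In particular, a machine with finitely many modes and a fixed number of registers holding input values cannot do this for all $K$, even if it may compare its registers.

### C. Monitors Need Not Exist Beyond LTL

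Consider a token on two tracks, with inputs $p,q,s,e$. It may stay on its track when $p$ holds and may change tracks when $q$ holds. We ask for arbitrarily late trips that start when $s$ holds and end, on the starting track, when $e$ holds. The score is

$$R(u)=\limsup_{t}\ \sup_{t'>t}\ \max_{\substack{J\subseteq[t,t')\\ |J|\text{ even}}}\Big(s_t\wedge e_{t'}\wedge\min_{i\in J}q_i\wedge\min_{i\in[t,t')\setminus J}p_i\Big).$$

On Boolean inputs this is a monotone $\omega$-regular property. It asks that infinitely many occurrences of $s$ start a match of $(p+qp^*q)^+e$.

**Theorem 7.** *No monitor computes $R$.*

*Proof.* Suppose one does. On Boolean inputs it is a finite automaton whose transitions are monotone in both the state and the letter. Write $z\cdot v$ for the state reached from $z$ on the word $v$, and let $\Omega=\{p,q,s,e\}$.

By finiteness, some $N\ge1$ satisfies $z_0\cdot\Omega^N=z_0\cdot\Omega^{2N}$. Call this state $\bar z$. By monotonicity, $\bar z\cdot v\le\bar z$ whenever $N$ divides $|v|$.

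Call a word *plain* if its length is divisible by $N$ and it uses only the letters $\{p\}$ and $\{q\}$. Choose a plain word $f$ for which $z^*=\bar z\cdot f$ is minimal among all such states. If $v$ is plain and $v'\ge v$ letter by letter, then

$$z^*\cdot vf\ \le\ z^*\cdot v'f\ \le\ \bar z\cdot f=z^*.$$

Since $fvf$ is plain, minimality forces equality throughout. Hence $B(\lambda)=\lambda\{p\}^{N-1}f$ is a loop at $z^*$ for each of the letters $\lambda=\{p\},\{q\},\{p,s\},\{p,e\}$. So are

$$S=B(\{p,s\})B(\{p\}),\qquad E=B(\{p,e\})B(\{p\}),\qquad C=B(\{q\})B(\{p\}).$$

Each letter of these loops contains exactly one of $p$ and $q$, so the token's moves are forced. The loops $S$ and $E$ contain an even number of track changes, and $C$ contains an odd number. Therefore

$$R\big(\Omega^Nf\,(SECC)^\omega\big)=\top,\qquad R\big(\Omega^Nf\,(SCEC)^\omega\big)=\bot .$$

The two runs use the same transitions infinitely often. All their output limits agree, which is a contradiction. ∎

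Thus Theorem 2 is not an instance of a general monotone determinization theorem. A related gap between monotone and negation-free definability is known for first-order logic on finite words [23].

## VIII. Demonstrations

Individual formulas can need far fewer registers than the worst-case bound. We give two examples, simplified by hand.

### A. A Repeated Guarded Task

For $\psi=\mathsf{GF}(p\wedge(q\,\mathsf U\,r))$, equations (3) and (6) give one register. With $\sigma_0=\bot$ and $\sigma_{t+1}=(q_t\vee r_t)\wedge(p_t\vee\sigma_t)$,

$$\rho_{[\psi]}=\limsup_t\big(p_t\wedge(q_t\vee r_t)\big)\ \wedge\ \limsup_t\,(r_t\wedge\sigma_{t+1}).$$

### B. A Nested Response Task

The formula $\psi=\mathsf G\big(p\vee\mathsf F(q\wedge\mathsf Fr)\big)$ is used in [1] to illustrate the limits of the fragment treated there. Two registers suffice. Let $\alpha_0=\beta_0=\top$ and

$$\alpha_{t+1}=q_t\vee(p_t\wedge\alpha_t),\qquad\beta_{t+1}=(r_t\wedge\alpha_{t+1})\vee(p_t\wedge\beta_t).$$

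Then

$$\rho_{[\psi]}=(\limsup q\wedge\limsup r)\vee\liminf\beta .$$

To check this on Boolean inputs, call a time at which $p$ fails a request. The register $\alpha$ says that every request so far has been followed by $q$. The register $\beta$ says that every request has been followed by $q$ and then $r$. Either disjunct implies $\psi$. Conversely, $\psi$ implies the first if there are infinitely many requests, and the second otherwise. Lemma 1 extends the identity to real values.

## IX. Conclusion

The robustness score of every LTL formula is determined by the long-run behavior of a finite-dimensional min–max recurrence that depends only on the formula. This replaces the history in value functions by a Lipschitz state, with no restriction on the predicate values. Remaining questions include whether the factor $O(n)$ between Theorems 2 and 5 can be removed, and how to minimize the monitor of a given formula. It would also be useful to derive Hamilton–Jacobi equations for the continuous-time augmentation.

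## References

[1] O. So, W. Sharpless, S. Herbert, C. Fan, "Value functions for temporal logic: Optimal policies and safety filters," arXiv:2605.01051, 2026.

[2] W. Sharpless et al., "Dual-objective reinforcement learning with novel Hamilton-Jacobi-Bellman formulations," ICLR, 2026.

[3] W. Sharpless et al., "Bellman value decomposition for task logic in safe optimal control," arXiv:2602.19532, 2026.

[4] D. Hirsch, W. Sharpless, S. Herbert, "Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability," arXiv:2608.27654, 2026.

[5] G. Fainekos, G. Pappas, "Robustness of temporal logic specifications for continuous-time signals," Theoretical Computer Science, 2009.

[6] A. Donzé, O. Maler, "Robust satisfaction of temporal logic over real-valued signals," FORMATS, 2010.

[7] D. Aksaray, A. Jones, Z. Kong, M. Schwager, C. Belta, "Q-learning for robust satisfaction of signal temporal logic specifications," CDC, 2016.

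[8] A. K. Bozkurt, S. Zhang, Y. Motai, "Reward machines for signal temporal logic," arXiv:2608.13625, 2026.

[9] J. Deshmukh, A. Donzé, S. Ghosh, X. Jin, G. Juniwal, S. Seshia, "Robust online monitoring of signal temporal logic," Formal Methods in System Design, 2017.

[10] S. Jakšić, E. Bartocci, R. Grosu, D. Ničković, "An algebraic framework for runtime verification," IEEE Transactions on Computer-Aided Design, 2018.

[11] R. McNaughton, "Testing and generating infinite sequences by a finite automaton," Information and Control, 1966.

[12] S. Safra, "On the complexity of ω-automata," FOCS, 1988.

[13] O. Lichtenstein, A. Pnueli, L. Zuck, "The glory of the past," Logics of Programs, 1985.

[14] J. Esparza, R. Rubio, S. Sickert, "Efficient normalization of linear temporal logic," Journal of the ACM, 2024.

[15] C. Weinhuber, M. Prokop, G. De Giacomo, M. Y. Vardi, "Infinite trace objectives with finite trace techniques: Translating LTL to LTLf+," arXiv:2608.02454, 2026.

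[16] O. Kupferman, Y. Lustig, "Lattice automata," VMCAI, 2007.

[17] K. Chatterjee, L. Doyen, T. A. Henzinger, "Expressiveness and closure properties for quantitative languages," Logical Methods in Computer Science, 2010.

[18] D. Gabbay, "The declarative past and imperative future," Temporal Logic in Specification, 1989.

[19] K. Chatterjee, L. de Alfaro, T. A. Henzinger, "Trading memory for randomness," QEST, 2004.

[20] C. Baier, J.-P. Katoen, *Principles of Model Checking*, MIT Press, 2008.

[21] D. Bertsekas, J. Tsitsiklis, "An analysis of stochastic shortest path problems," Mathematics of Operations Research, 1991.

[22] S. Dziembowski, M. Jurdziński, I. Walukiewicz, "How much memory is needed to win infinite games?" LICS, 1997.

[23] D. Kuperberg, "Positive first-order logic on words," LICS, 2021.
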